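# The Time–Regret Trade-off of Online Forest Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online forest density estimation, a learner predicts each outcome of a fixed but unknown sequence with a Markov forest on $n$ discrete variables. It is compared under log-loss with the best forest in hindsight. Existing algorithms visit every pair of variables in every round. We study, for a fixed alphabet, what is lost by spending less time.

Let $\omega$ be the matrix multiplication exponent. For every $\tau$ between $n^{\omega-1+\varepsilon}$ and $n^2$, we obtain regret $\tilde O(n\sqrt T+n^3/\tau)$ over $T$ rounds, with $\tilde O(\tau)$ time per round. Under the Hitting Set Conjecture, and for horizons polynomial in $n$, no learner that outputs forests or explicit mixtures of forests can beat $\min\{nT,n^3/\tau\}$ by a polynomial factor. Under the same assumptions, this determines the optimal regret exponent of single-forest prediction throughout the above range of $\tau$. Unconditionally, time $\tilde O(n^{1+\varepsilon})$ suffices for regret $\tilde O(n\sqrt T)$ once $T$ exceeds a polynomial in $n$ that depends on $\varepsilon$.

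## 1 INTRODUCTION

Markov forests are among the few graphical models whose structure can be fitted exactly in polynomial time. The method of Chow and Liu (1968) scores each pair of variables and returns a maximum spanning tree. Koriche (2016) brought this tractability to the online setting, where outcomes arrive one by one and obey no statistical assumption. His OFDE algorithm has regret $\tilde O(n^2\sqrt T)$ and takes $\tilde O(n^2)$ time per round. He proposed it as a compromise between regret and computation.

The statistical limit of this compromise is understood. A learner that predicts with one forest has regret $\Omega(n\sqrt T)$, by the construction of Bhattacharyya et al. (2021). Methods of online combinatorial optimization reach this order up to logarithms (Koolen et al., 2010).

The computational limit is less clear. Those methods receive a loss vector with one coordinate per candidate edge, so quadratic time is simply the time needed to read it. In density estimation, however, the loss vector is generated by an outcome of only $n$ symbols, and the prediction also has size $O(n)$. This leaves room for a speed-up of almost a factor $n$. The generic way to save a factor $K$ is to process one round in $K$ (Cesa-Bianchi et al., 2005), which multiplies the regret bound by $\sqrt K$.

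**Our Results.** We show that the price of such a speed-up is additive, and of order $nK$. Throughout, the alphabet size is fixed, the horizon is known, and the sequence does not depend on the learner's random choices.

1. For $2\le K\le n$, we obtain regret $\tilde O(n\sqrt T+nK)$ with worst-case time $\tilde O(n^2/K+n^{\omega-1+\varepsilon})$ per round. A second tuning takes time $\tilde O(n^{1+\varepsilon})$, and has regret $\tilde O(n\sqrt T)$ for $T\ge n^{c(\varepsilon)}$. These results are unconditional.
2. Under the Hitting Set Conjecture, a learner with time $\tau$ per round has regret at least $\min\{nT,n^3/\tau\}$ at polynomial horizons, up to factors $n^{\varepsilon}$. This holds even if it outputs an explicit mixture of forests, each with its own parameters.

Under that conjecture, for $n^{\omega-1+\varepsilon}\le\tau\le n^2$ and polynomial horizons, single-forest prediction therefore has three phases.

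| Horizon | Optimal regret, up to factors $n^{\varepsilon}$ |
|---|---|
| $T\le n^2/\tau$ | $nT$ |
| $n^2/\tau\le T\le (n^2/\tau)^2$ | $n^3/\tau$ |
| $T\ge (n^2/\tau)^2$ | $n\sqrt T$ |

For example, time $\tilde O(n^{3/2})$ gives regret $\tilde O(n\sqrt T)$ from $T=n$ onwards. Conditionally, it cannot do so polynomially earlier.

The algorithm rests on a random *shortlist* of $\tilde O(n)$ edges, drawn from rough estimates of the edge scores. One shortlist serves for $K$ rounds. Exact scores on the shortlist alone suffice to reproduce the distribution of a perturbed leader that sees all the edges.

**Paper Structure.** Sections 2 and 3 give the background. Section 4 describes the algorithm and bounds its running time, and Section 5 bounds its regret. Section 6 proves the lower bounds and derives the trade-off. Section 7 discusses related work and open questions.

## 2 SPANNING TREES AND MATRIX PRODUCTS

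Let $n\ge3$ and $E=\binom{[n]}2$. We identify a forest $F\subseteq E$ with its indicator vector $\boldsymbol f$. The rank $\operatorname{rk}(G)$ of $G\subseteq E$ is the size of a largest forest in $G$. The alphabet size $m\ge 2$ is a constant, and $\tilde O$ hides powers of $\ln(nT)$.

Fix $\eta>0$, and let $(Z_e)_{e\in E}$ be independent Gumbel variables, with $\Pr(Z_e\le z)=\exp(-e^{-z})$. For $\boldsymbol w\in\mathbb R^E$, let $\boldsymbol f(\boldsymbol w)$ be the maximum spanning tree for the weights $\eta w_e+Z_e$. We write $\mathcal G(\boldsymbol w)$ for its law and $\boldsymbol p(\boldsymbol w)$ for its mean.

The variables $\exp(-\eta w_e-Z_e)$ are distributed as the first arrival times of independent Poisson processes with rates $\exp(\eta w_e)$. Superposing these processes and applying Kruskal's algorithm gives a second description of $\mathcal G(\boldsymbol w)$:

> Draw edges independently, with probabilities proportional to $\exp(\eta w_e)$, and keep each edge that joins two components of the forest built so far.

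Let $\mathsf{MM}(n,s)$ be the time needed to compute the integer product of an $n\times s$ and an $s\times n$ zero–one matrix, including input and output. Splitting into square blocks gives, for every $\varepsilon>0$,

$$\mathsf{MM}(n,s)=O(n^2s^{\omega-2+\varepsilon})\qquad(s\le2n).\tag{1}$$

It is known that $\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026). Our proofs need only $\omega<5/2$. We also use a theorem of Lotti and Romani (1983): for every $\varepsilon>0$ there is an integer $c\ge1$ such that

$$\mathsf{MM}(n,n^c)=O(n^{c+1+\varepsilon}).\tag{2}$$

Time is measured on a randomized RAM with words of $O(\log nT)$ bits. We describe random choices with real numbers. Floating-point numbers of this length implement each of our choices within total variation $(nT)^{-C}$, for any fixed $C$. This changes the regret by at most $1$, which we omit.

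## 3 MARKOV FORESTS

A Markov forest $M=(F,\boldsymbol\theta)$ over $[m]^n$ has a probability table $\theta_i$ for each node. It also has a table $\theta_{ij}$ for each edge, whose marginals are $\theta_i$ and $\theta_j$. After rooting each component, its distribution is

$$\mathbb P_M(\boldsymbol x)=\prod_i\theta(x_i\mid x_{\mathrm{pa}(i)})=\prod_i\theta_i(x_i)\prod_{ij\in F}\frac{\theta_{ij}(x_i,x_j)}{\theta_i(x_i)\theta_j(x_j)},\tag{3}$$

where the second form applies to positive tables. Components can be joined by edges with product tables, so forests and spanning trees represent the same distributions. The loss of a distribution $Q$ on an outcome $\boldsymbol x$ is $\ell(Q,\boldsymbol x)=-\ln Q(\boldsymbol x)$.

For any distribution $P$, Gibbs' inequality gives

$$\mathbb E_P\,\ell(M,\boldsymbol X)\ \ge\ \mathcal H_P(F):=\sum_iH_P(X_i\mid X_{\mathrm{pa}(i)}),\tag{4}$$

with equality when the tables are the marginals of $P$. Let $\mathcal H_P^*=\min_F\mathcal H_P(F)$.

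Our lower bounds use only two symbols, written $\pm1$. Suppose that $P$ has uniform sign marginals and correlations $\rho_{ij}=\mathbb E X_iX_j\ge0$. The mutual information of a pair $e$ is then $\int_0^{\rho_e}\operatorname{artanh}(y)\,dy$. Put $E_y=\{e:\rho_e>y\}$. A maximum spanning tree contains $\operatorname{rk}(E_y)$ edges of every $E_y$, so

$$\mathcal H_P(F)-\mathcal H_P^*=\int_0^1\bigl(\operatorname{rk}(E_y)-|F\cap E_y|\bigr)\operatorname{artanh}(y)\,dy.\tag{5}$$

The integrand is nonnegative, and $\operatorname{artanh}(y)\ge y$.

## 4 ONLINE MARKOV FORESTS WITH SHORTLISTS

In round $t$, a *forest learner* writes down the edges and tables of a Markov forest $Q^t$, and then receives $\boldsymbol x^t$. A *mixture learner* writes down a weighted list of Markov forests, and $Q^t$ is their weighted average. In both cases the regret is

$$R_T=\max_{\boldsymbol x^1,\dots,\boldsymbol x^T}\Bigl[\sum_{t=1}^T\mathbb E\,\ell(Q^t,\boldsymbol x^t)-\min_M\sum_{t=1}^T\ell(M,\boldsymbol x^t)\Bigr],$$

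where $M$ ranges over Markov forests. Initialization counts towards the time of the first round.

**Tables and scores.** Let $c_i^t(u)$ and $c_{ij}^t(u,v)$ be the node and pair counts after $t$ rounds. We use the tables

$$\theta_i^{t+1}(u)=\frac{c_i^t(u)+m}{t+m^2},\qquad\theta_{ij}^{t+1}(u,v)=\frac{c_{ij}^t(u,v)+1}{t+m^2}.\tag{6}$$

These pseudo-counts differ from those of OFDE. They ensure that the node tables are the marginals of the pair tables. Define the gain and the score of an edge by

$$g_{ij}^t=\ln\frac{\theta_{ij}^t(x_i^t,x_j^t)}{\theta_i^t(x_i^t)\theta_j^t(x_j^t)},\qquad \boldsymbol w^t=\sum_{s\le t}\boldsymbol g^s.$$

By (3), the loss of $(F,\boldsymbol\theta^t)$ in round $t$ equals $-\langle\boldsymbol f,\boldsymbol g^t\rangle$ plus a term independent of $F$. Let $\gamma=\ln(T+m^2)$. All table entries are at least $e^{-\gamma}$, and $\theta^t_{ij}(u,v)\le\theta^t_i(u)$. Hence $\|\boldsymbol g^t\|_\infty\le\gamma$, and the loss lies in $[0,n\gamma]$.

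With $h_i^t=\sum_{s\le t}\ln\theta_i^s(x_i^s)$, multiplying out (6) gives

$$w_{ij}^t=\sum_{u,v}\ln\bigl(c_{ij}^t(u,v)!\bigr)-h_i^t-h_j^t-\sum_{s=0}^{t-1}\ln(s+m^2).\tag{7}$$

The last three terms and a table of log-factorials can be maintained in $O(n)$ time per round. Only the pair counts are expensive.

**Counting jobs.** The algorithm has two parameters $2\le K\le L$, both powers of two. Let $\sigma$ be the least power of two that is at least $m^4\log_2(2L)\ln(m^2n^2T)$. For $D\in\{K,2K,\dots,L\}$, a *$D$-interval* is a set of rounds $((q-1)D,qD]$ with $q\ge1$. Set

$$s_L=L,\qquad s_D=\min\{D,\ \sigma D^2/K^2\}\quad(D<L).$$

Each $D$-interval has a job, whose work is spread evenly over the next $D$ rounds. If $s_D=D$, the job computes all pair counts of the interval exactly. Otherwise it samples $s_D$ rounds of the interval uniformly with replacement, computes their pair counts, and multiplies them by $D/s_D$. Either task takes $m^2$ products of indicator matrices. The results for $D=L$ are accumulated into exact *checkpoints* $\boldsymbol c^{qL}$.

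Let $t$ be a positive multiple of $K$, and put $t_D=D\max\{0,\lfloor t/D\rfloor-1\}$. By the end of round $t$, the jobs of all $D$-intervals in $(0,t_D]$ are finished. Moreover,

$$t_K=t-K,\qquad t_D-t_{2D}\in\{0,D,2D\},\qquad t-t_L<2L.$$

Thus $(0,t-K]$ is the disjoint union of $(0,t_L]$ and at most two finished $D$-intervals for each $D<L$. Adding the corresponding tables gives an estimate $\tilde{\boldsymbol c}$ of $\boldsymbol c^{t-K}$, with integer entries in $[0,t-K]$. Substituting it in (7), with the other terms exact, gives an estimate $\tilde{\boldsymbol w}$ of $\boldsymbol w^{t-K}$.

**Shortlists.** Set

$$\eta=\gamma^{-1}\min\Bigl\{\frac1{4K},\sqrt{\frac{\ln n}{T}}\Bigr\},\qquad\Lambda=\lceil16n+64\ln T\rceil.$$

The procedure SHORTLIST$(\tilde{\boldsymbol w})$ starts from an empty list and an empty forest $S$. It repeats the following steps until $S$ is a spanning tree.

- Among the edges joining two components of $S$, draw $e$ with probability proportional to $\exp(\eta\tilde w_e)$.
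- Draw $\alpha$ uniformly in $[0,1]$, and append the item $(e,\alpha)$ to the list.
- If $\alpha\le1/8$, add $e$ to $S$.

The procedure EXTRACT$(\boldsymbol w)$ scans the list in order, starting from an empty forest. It adds $e$ whenever $e$ joins two components and

$$\alpha\le\max\bigl\{1/8,\ \exp\bigl(\eta(w_e-\tilde w_e)-1\bigr)\bigr\}.\tag{8}$$

It reads $\boldsymbol w$ only on listed edges. Every item that was added to $S$ passes (8), so the output is always a spanning tree.

> **Algorithm 1**
>
> *In each round $s$:*
>
> 1. If $s\le2K$, or the current list was abandoned, play the uniform distribution. Otherwise play the tree EXTRACT$(\boldsymbol w^{s-1})$ with the tables $\boldsymbol\theta^s$.
> 2. Store $\boldsymbol x^s$. Update the node statistics and the counts of the listed edges.
> 3. Advance the counting jobs.
>
> *For each positive multiple $t$ of $K$, during the rounds $(t,t+K]$:*
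>
> 4. Form the estimate $\tilde{\boldsymbol w}$ of $\boldsymbol w^{t-K}$.
> 5. Run SHORTLIST$(\tilde{\boldsymbol w})$, abandoning it if it needs more than $\Lambda$ items.
> 6. Compute the exact counts $c_e^{t+K}$ of the listed edges. This list is current in the rounds $(t+K,t+2K]$.

**Theorem 1.** Fix $\varepsilon>0$. The worst-case time per round of Algorithm 1 is

- (a) $\tilde O(n^2/K+n^{\omega-1+\varepsilon})$, if $n\le L<2n$;
- (b) $\tilde O(n^{1+\varepsilon})$, if $n^c\le K=L<2n^c$ with $c$ as in (2).

*Proof.* Lines 1–2 take $\tilde O(n)$ time with a union–find structure. Line 4 takes $\tilde O(n^2)$ time in total.

For Line 5, store the sampling weights at the leaves of a balanced tree of partial sums. When two components of $S$ merge, set the weights of the edges between them to zero, and recompute each affected sum from its children. Each edge is zeroed once, so Line 5 also takes $\tilde O(n^2)$ time.

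For Line 6, obtain $c_e^t$ for each listed edge from the checkpoint $c_e^{t_L}$, by scanning fewer than $2L$ stored outcomes. This takes $O(\Lambda L)$ time. We spread Lines 4–5 and this scan over the first $K/2$ rounds of $(t,t+K]$. In each remaining round, the new list absorbs two outcomes of $(t,t+K]$, so it is up to date at time $t+K$.

The time per round is therefore

$$\tilde O\Bigl(n+\frac{n^2+nL}K+\sum_D\frac{\mathsf{MM}(n,s_D)}D\Bigr).$$

For (a), we may assume $\omega+\varepsilon\le5/2$. By (1), each level $D<L$ contributes $O(n^2\sqrt{s_D}/D)=O(n^2\sqrt\sigma/K)$, and level $L$ contributes $O(n^{\omega-1+\varepsilon})$. For (b), there is only one level, and (2) applies. □

## 5 REGRET ANALYSIS

Following Koriche (2016), we separate the cost of learning the tables from the cost of learning the tree.

### 5.1 PARAMETRIC REGRET

**Lemma 1.** For every spanning tree $F$, the cumulative loss of $(F,\boldsymbol\theta^t)_{t\le T}$ exceeds that of any fixed model $(F,\boldsymbol\theta)$ by at most $m^2n\gamma$.

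*Proof.* Consider a word of length $t$ over $q$ symbols that has $W$ distinct rearrangements. The add-one rule gives it probability $1/\bigl(W\binom{t+q-1}{q-1}\bigr)$, and an i.i.d. law gives it at most $1/W$. The regret of this rule is thus at most $(q-1)\ln(t+1)$.

Factor the model as the joint table of one edge times $n-2$ conditional tables. Under (6), the joint table follows the add-one rule on $m^2$ symbols. Each conditional table follows the add-one rule on $m$ symbols, separately for each of the $m$ values of the parent. The total regret is at most $[m^2-1+(n-2)m(m-1)]\gamma\le m^2n\gamma$. □

### 5.2 STRUCTURAL REGRET

We first analyse an ideal learner, which draws its tree in round $t$ from $\mathcal G(\boldsymbol w^{t-1})$ and uses the tables $\boldsymbol\theta^t$.

**Lemma 2.** For every spanning tree $\boldsymbol f^*$,

$$\sum_{t=1}^T\langle\boldsymbol f^*-\boldsymbol p(\boldsymbol w^{t-1}),\boldsymbol g^t\rangle\le\frac{2n\ln n}\eta+2\eta n\gamma^2T.$$

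*Proof.* Put $\boldsymbol g^0=\boldsymbol Z/\eta$ and $\boldsymbol w^0=\boldsymbol 0$. Induction on $T$ gives the be-the-leader inequality of Kalai and Vempala (2005):

$$\sum_{t=0}^T\langle\boldsymbol f(\boldsymbol w^t),\boldsymbol g^t\rangle\ge\langle\boldsymbol f^*,\boldsymbol g^0+\boldsymbol w^T\rangle.$$

The maximum of $|E|$ independent Gumbel variables is a Gumbel variable shifted by $\ln|E|$. Taking expectations therefore yields

$$\sum_{t=1}^T\langle\boldsymbol f^*-\boldsymbol p(\boldsymbol w^t),\boldsymbol g^t\rangle\le\frac{(n-1)\ln|E|}\eta\le\frac{2n\ln n}\eta.$$

It remains to compare $\boldsymbol p(\boldsymbol w^t)$ with $\boldsymbol p(\boldsymbol w^{t-1})$. The map $\boldsymbol p$ is smooth, since the probability of each ordering of the edges is smooth. If $\boldsymbol Z$ is fixed and only $w_e$ increases, the tree either stays the same or exchanges one edge for $e$. Hence $\|\partial_e\boldsymbol p\|_1\le2\,\partial_ep_e$.

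Given the other perturbations, $e$ is in the tree exactly when $\eta w_e+Z_e$ exceeds a threshold $y$. This has probability $1-\exp(-z)$, where $z=\exp(\eta w_e-y)$. Its derivative in $w_e$ is $\eta z\exp(-z)\le\eta(1-\exp(-z))$. Thus $\partial_ep_e\le\eta p_e$, and

$$\sum_e\|\partial_e\boldsymbol p\|_1\le2\eta\sum_ep_e=2\eta(n-1).$$

Integrating along the segment from $\boldsymbol w^{t-1}$ to $\boldsymbol w^t$ gives $\|\boldsymbol p(\boldsymbol w^t)-\boldsymbol p(\boldsymbol w^{t-1})\|_1\le2\eta n\gamma$. Each round therefore adds at most $2\eta n\gamma^2$. □

The next two lemmas show that Algorithm 1 simulates the ideal learner.

**Lemma 3.** SHORTLIST$(\tilde{\boldsymbol w})$ needs more than $\Lambda$ items with probability at most $1/T$. If it is run to completion, then EXTRACT$(\boldsymbol w)$ has law exactly $\mathcal G(\boldsymbol w)$ for every fixed $\boldsymbol w$ with $\eta\|\boldsymbol w-\tilde{\boldsymbol w}\|_\infty\le1$.

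*Proof.* The length of the list is the number of Bernoulli$(1/8)$ trials needed for $n-1$ successes. In $\Lambda$ trials, the mean number of successes is $\mu\ge2n+8\ln T$. By Chernoff's bound, at most $\mu/2$ successes occur with probability at most $\exp(-\mu/8)\le1/T$.

Now take an infinite i.i.d. sequence of items $(e,\alpha)$, where $e$ is drawn from all of $E$ with probability proportional to $\exp(\eta\tilde w_e)$. Call an item *sure* if $\alpha\le1/8$, and *accepted* if it passes (8). Delete every item whose endpoints are connected by earlier sure items. Deleted sure items do not affect connectivity, so the remaining sequence has the law of the shortlist.

Apply the rule of EXTRACT to the whole infinite sequence. At each step, its forest has the same components as the accepted items seen so far. Sure items are accepted, so no deleted item is ever added. The output is therefore the same with and without the deletions.

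By hypothesis, the exponential in (8) lies in $[\exp(-2),1]$, and $\exp(-2)>1/8$. The edges of the accepted items are thus i.i.d., with probabilities proportional to

$$\exp(\eta\tilde w_e)\exp\bigl(\eta(w_e-\tilde w_e)\bigr)=\exp(\eta w_e).$$

This is the second description of $\mathcal G(\boldsymbol w)$ in Section 2. □

**Lemma 4.** With probability at least $1-1/T$, the estimate formed in Line 4 satisfies $\eta\|\boldsymbol w^{s-1}-\tilde{\boldsymbol w}\|_\infty\le1$ for all rounds $s\in(t+K,t+2K]$.

*Proof.* Each entry of $\tilde{\boldsymbol c}$ is unbiased and is a sum of independent terms. A subsampled $D$-interval contributes $s_D$ terms of range $D/s_D$, whose squared ranges sum to $D^2/s_D=K^2/\sigma$. There are at most $2\log_2(2L)$ such intervals. By Hoeffding's inequality, the entry errs by more than $K/m^2$ with probability at most

$$2\exp\Bigl(-\frac\sigma{m^4\log_2(2L)}\Bigr)\le\frac2{m^2n^2T}.$$

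There are at most $m^2n^2/2$ entries, so with probability at least $1-1/T$ none errs by this much. The function $z\mapsto\ln z!$ is $\gamma$-Lipschitz on $\{0,\dots,T\}$, so (7) gives $\|\tilde{\boldsymbol w}-\boldsymbol w^{t-K}\|_\infty\le K\gamma$. Finally, $\|\boldsymbol w^{s-1}-\boldsymbol w^{t-K}\|_\infty\le3K\gamma$ and $\eta\le1/(4K\gamma)$. □

**Theorem 2.** Algorithm 1 is a forest learner with

$$R_T\le4\gamma n\sqrt{T\ln n}+10\gamma nK\ln n+(m^2+2)\gamma n.$$

*Proof.* Fix the outcome sequence, so that all scores are deterministic. The best model may be taken to be a spanning tree. By Lemmas 1 and 2 and the choice of $\eta$, the ideal learner has regret at most

$$m^2n\gamma+4\gamma n\sqrt{T\ln n}+8\gamma nK\ln n.$$

The losses of both learners lie in $[0,n\gamma]$, so the first $2K$ rounds add at most $2Kn\gamma$. In any later round, Lemmas 3 and 4 show that the laws of the two predictions are within total variation $2/T$. These rounds add at most $2n\gamma$ in total. □

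## 6 LOWER BOUNDS

We begin with a reduction to i.i.d. outcomes on an initial segment of the game.

**Lemma 5.** Let $T_0\le T$, and draw $\boldsymbol x^1,\dots,\boldsymbol x^{T_0}$ independently from $P$. Every learner satisfies

$$R_T\ge\sum_{t\le T_0}\bigl(\mathbb E\,\ell(Q^t,\boldsymbol x^t)-\mathcal H_P^*\bigr).$$

*Proof.* Let $M^*$ be a Markov forest with expected loss $\mathcal H_P^*$ under $P$, and draw the remaining outcomes independently from $M^*$. The expected regret against $M^*$ is at most $R_T$. Each round after $T_0$ contributes an expected Kullback–Leibler divergence to it, which is nonnegative. □

### 6.1 STATISTICAL COST

The next lemma is an online form of a lower bound of Bhattacharyya et al. (2021). We include a proof for completeness.

**Lemma 6.** Every forest learner has $R_T\ge\lfloor n/3\rfloor\sqrt T/125$.

*Proof.* Form $\lfloor n/3\rfloor$ independent triples of variables, and let the other variables be independent uniform signs. Put $\beta=1/(20\sqrt T)$. Each triple receives its own hidden uniform sign $\nu$ and has law

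$$P_\nu(x_1,x_2,x_3)=\tfrac18\bigl[1+\tfrac12x_2x_3+(\tfrac15+\nu\beta)x_1x_2+(\tfrac15-\nu\beta)x_1x_3\bigr].$$

All atoms have mass at least $1/20$, and $P_+$ and $P_-$ differ only on four atoms, by $\beta/2$ on each. Hence $\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le20\beta^2$. By Pinsker's inequality, any guess of $\nu$ from at most $T$ outcomes is wrong with probability at least $2/5$.

Guess $\nu=+$ exactly when the learner's forest contains the edges $23$ and $12$ of the triple. When this guess is wrong, the forest misses one of the two most correlated edges of the triple. For $|y-1/5|<\beta$, the set $E_y$ consists of these two edges in every triple. By (4) and (5), each wrong guess costs at least $2\beta/5$. Lemma 5 gives $R_T\ge\lfloor n/3\rfloor\, T\cdot\frac25\cdot\frac{2\beta}5$. □

### 6.2 COMPUTATIONAL COST

An instance of *Hitting Set* consists of two lists $A,B$ of $N$ vectors in $\{0,1\}^d$. Call $b\in B$ a *partner* of $a\in A$ if $\langle a,b\rangle=0$. The question is whether some $a$ has no partner. The Hitting Set Conjecture (Abboud et al., 2016), in the randomized form stated by Rohatgi (2019), excludes time $O(N^{2-\varepsilon})$ in every superlogarithmic dimension. We need only the following consequence.

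**Hypothesis HS.** There is no $\varepsilon>0$ for which a bounded-error randomized algorithm solves all instances with $d\le N^\varepsilon$ in time $O(N^{2-\varepsilon})$.

Given an instance, define a law $P_0$ on $2N$ signs, one for each vector. Draw independent uniform signs $\xi,\zeta$ and a uniform index $\iota\in[d]$. Given these, the variables are independent, with means

$$\mathbb E[X_a\mid\xi,\zeta,\iota]=\frac{\xi-\zeta a_\iota}4,\qquad\mathbb E[X_b\mid\xi,\zeta,\iota]=\frac{3\xi+\zeta b_\iota}4.$$

The marginals are uniform, and distinct variables have correlations

$$\rho_{aa'}=\frac{1+\langle a,a'\rangle/d}{16},\quad\rho_{ab}=\frac{3-\langle a,b\rangle/d}{16},\quad\rho_{bb'}=\frac{9+\langle b,b'\rangle/d}{16}.\tag{9}$$

Let $P=P_0^{\otimes r}$ consist of $r$ independent copies, so that $n=2Nr$. We say that a forest *resolves* $a$ if, in some copy, it has an edge between $a$ and a partner of $a$.

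**Lemma 7.** Let $U\subseteq A$ be a set of vectors that have partners and are not resolved by $F$. Then

$$\mathcal H_P(F)\ge\mathcal H_P^*+\frac{r|U|}{128d}.$$

*Proof.* Let $A^+$ be the set of vectors that have partners, and let $\frac3{16}-\frac1{16d}<y<\frac3{16}$. By (9), $E_y$ consists, within each copy, of all pairs in $B$ and all partner pairs. Its rank is therefore $r(N-1+|A^+|)$.

Within each copy, $F\cap E_y$ is a forest on $B\cup(A^+\setminus U)$. Thus $\operatorname{rk}(E_y)-|F\cap E_y|\ge r|U|$. The range of $y$ has length $1/(16d)$ and lies above $1/8$, so (5) gives the claim. □

With a single copy, a mixture could do well by giving one component to each value of $(\xi,\zeta,\iota)$, without finding any partner. Independent copies remove this advantage.

**Lemma 8.** If $Q$ is a mixture of Markov forests $Q_1,\dots,Q_k$ with structures $F_1,\dots,F_k$, then

$$\mathbb E_P\,\ell(Q,\boldsymbol X)\ge\min_z\mathcal H_P(F_z)-4n\sqrt{(\ln k)/r}.$$

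*Proof.* We may assume $\ln k\le r$, since otherwise the right-hand side is negative. Let $C(\boldsymbol x)$ be the first index maximizing $Q_z(\boldsymbol x)$, so that $Q(\boldsymbol x)\le Q_{C(\boldsymbol x)}(\boldsymbol x)$. Fix $z$ with $\pi_z=P(C=z)>0$, and let $P'$ be $P$ conditioned on $C=z$. Then $\mathrm{KL}(P'\|P)=\ln(1/\pi_z)$.

For a copy $h$, let $\boldsymbol X^{<h}$ and $\boldsymbol X^{>h}$ denote the earlier and later copies, and put

$$\Delta_h=\mathbb E_{P'}\mathrm{KL}\bigl(P'_{\boldsymbol X^h\mid\boldsymbol X^{<h}}\,\|\,P_0\bigr)+\mathbb E_{P'}\mathrm{KL}\bigl(P'_{\boldsymbol X^h\mid\boldsymbol X^{>h}}\,\|\,P_0\bigr).$$

The chain rule, applied in both orders, gives $\sum_h\Delta_h=2\ln(1/\pi_z)$. Root $F_z$, and let $i$ be a node in copy $h$. We claim that

$$H_{P'}(X_i\mid X_{\mathrm{pa}(i)})\ge H_P(X_i\mid X_{\mathrm{pa}(i)})-\Delta_h-\sqrt{2\Delta_h}.\tag{10}$$

Suppose first that $i$ is a root, or that its parent lies in another copy. The entropy under $P$ is then $\ln2$. The difference $\ln2-H_{P'}(X_i\mid X_{\mathrm{pa}(i)})$ is the expected divergence of the conditional law of $X_i$ from the uniform law. By convexity and data processing, it is at most one of the two terms of $\Delta_h$.

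Suppose next that the parent $j$ lies in copy $h$. For the same reasons, the divergence between the laws of $(X_i,X_j)$ under $P'$ and $P$ is at most $\Delta_h$. Write

$$H_{P'}(X_i\mid X_j)=\mathbb E_{P'}[-\ln P(X_i\mid X_j)]-\mathbb E_{P'}\mathrm{KL}\bigl(P'_{X_i\mid X_j}\,\|\,P_{X_i\mid X_j}\bigr).$$

The last expectation is at most $\Delta_h$. Since $\rho_{ij}\le5/8$, the function $-\ln P(x_i\mid x_j)$ ranges over an interval of length at most $\ln(13/3)<2$. By Pinsker's inequality, its means under $P'$ and $P$ differ by at most $\sqrt{2\Delta_h}$. This proves (10).

Summing (10) over the nodes and using (4), we obtain

$$\mathbb E_{P'}\,\ell(Q,\boldsymbol X)\ge\mathbb E_{P'}\,\ell(Q_z,\boldsymbol X)\ge\mathcal H_P(F_z)-\frac nr\sum_h\bigl(\Delta_h+\sqrt{2\Delta_h}\bigr).$$

Now average over $z$ with the weights $\pi_z$. With $y=(\ln k)/r\le1$, the mean of $\Delta_h$ over $z$ and a uniform $h$ is at most $2y$. By Jensen's inequality, the subtracted term averages to at most $n(2y+2\sqrt y)\le4n\sqrt y$. □

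**Theorem 3.** Fix $\delta\in(0,1)$. Consider a mixture learner that, on input $n$, plays to a horizon $T\le n^{O(1)}$. Suppose that, for some $1\le T_0=T_0(n)\le T$,

- its first $T_0$ rounds take $O(n^{2-\delta})$ time in total, and
- $R_T=O(n^{1-\delta}T_0)$.

Then Hitting Set with $d\le N^{\delta/32}$ can be solved with bounded error in time $O(N^{2-\delta/32})$, so Hypothesis HS fails.

*Proof.* Pad the vectors with zeros so that $d$ is a power of two, which at most doubles it. Take $r=\lceil N^{\delta/4}\rceil$ and $n=2Nr$. Run the learner on independent outcomes from $P$ until the time allowed for its first $T_0$ rounds is used up, or the game ends. An outcome is sampled in $O(n)$ time, and each prediction takes $\Omega(n)$ time to write. The simulation thus costs $O(n^{2-\delta})=O(N^{2-\delta/2})$.

Test every edge written by the learner, at cost $O(d)$ each, and mark the vectors of $A$ that are resolved. If more than $N^{1-\delta/16}$ vectors remain unmarked, answer that some vector has no partner. Otherwise compare each unmarked vector with all of $B$, and answer exactly. The total time is $O(dN^{2-\delta/16})=O(N^{2-\delta/32})$.

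The answer can be wrong only if every vector has a partner, so assume this. Let $U$ be the final unmarked set. For $t\le T_0$, let $U_t\supseteq U$ be the set of vectors that no component of $Q^t$ resolves. The prediction $Q^t$ is independent of $\boldsymbol x^t$, and it has $O(n^2)$ components. Lemmas 5, 7 and 8 give

$$R_T\ge\sum_{t\le T_0}\Bigl(\frac{r\,\mathbb E|U_t|}{128d}-O\bigl(n\sqrt{(\ln n)/r}\bigr)\Bigr).$$

Since $n/r=2N$, the assumed regret bound implies

$$\mathbb E|U|=O\Bigl(dN\bigl(n^{-\delta}+\sqrt{(\ln n)/r}\bigr)\Bigr)=O\bigl(N^{1-3\delta/32}\sqrt{\ln N}\bigr).$$

By Markov's inequality, the event $|U|>N^{1-\delta/16}$ has probability $o(1)$. □

### 6.3 MAIN RESULTS

For $\lambda\ge1$ and rational $\kappa>0$, consider forest learners with time $O(n^\lambda)$ per round at horizon $T=\lceil n^\kappa\rceil$. Let $\varrho^*(\lambda,\kappa)$ be the infimum of the exponents $\varrho$ for which one of them has $R_T=O(n^\varrho)$.

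**Theorem 4.** Under Hypothesis HS, for $\omega-1<\lambda\le2$,

$$\varrho^*(\lambda,\kappa)=1+\max\Bigl\{\frac\kappa2,\ \min\{\kappa,\,2-\lambda\}\Bigr\}.$$

The upper bound is unconditional. Under Hypothesis HS, the lower bound $1+\min\{\kappa,2-\lambda\}$ holds for all $1\le\lambda<2$, and also for mixture learners.

*Proof.* For the upper bound, fix $0<\varepsilon<\lambda-(\omega-1)$. Use Theorem 1(a) with $K$ of order $n^{2-\lambda+\varepsilon}$, which is at most $L$ for large $n$. The time is $O(n^\lambda)$, and Theorem 2 gives regret $\tilde O(n^{1+\kappa/2}+n^{3-\lambda+\varepsilon})$. Alternatively, always playing the uniform distribution gives regret $O(n^{1+\kappa})$. Take the better of the two and let $\varepsilon\to0$.

Lemma 6 gives $\varrho^*\ge1+\kappa/2$, which settles the case $\lambda=2$. For $\lambda<2$, suppose that a mixture learner with time $O(n^\lambda)$ has regret $O(n^\varrho)$, where $\varrho<1+\min\{\kappa,2-\lambda\}$. Choose $\mu$ with

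$$\max\{0,\varrho-1\}<\mu<\min\{\kappa,2-\lambda\}.$$

The hypotheses of Theorem 3 then hold with $T_0=\lceil n^\mu\rceil$ and any sufficiently small $\delta>0$. This contradicts Hypothesis HS. □

At long horizons, no hypothesis is needed.

**Corollary 1.** For every $\varepsilon>0$, there are a constant $c'$ and a forest learner with time $\tilde O(n^{1+\varepsilon})$ per round whose regret is $O(n\sqrt{T\ln n}\,\ln T)$ for all $T\ge n^{c'}$. Every forest learner needs time $\Omega(n)$ per round and has regret $\Omega(n\sqrt T)$.

*Proof.* Combine Theorems 1(b) and 2, with $c'=2c+1$. The lower bounds follow from the size of the output and from Lemma 6. □

## 7 DISCUSSION

The closest earlier work is that of Koriche (2016), from which we take the problem, the split between tables and structure, and the use of a perturbed leader. Meila and Jaakkola (2006) average over all trees with consistent Dirichlet priors such as (6). Bhattacharyya et al. (2024) apply exponential weights to trees through the matrix-tree theorem. These methods maintain a weight for every pair. The lazy leader of Kalai and Vempala (2005) saves calls to the optimizer, but still updates every coordinate. In the batch setting, subquadratic methods are known for sparse data (Meila, 1999) and for well-separated correlations (Valiant, 2015). Our upper bounds assume nothing about the outcomes.

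Several of our tools have precedents. Lemma 2 follows the smoothing analysis of perturbed leaders (see Cohen and Hazan, 2015). The bound on the length of a shortlist is the sampling argument of Karger et al. (1995). We combine it with rejection sampling, so that one list serves for scores that are not yet known. Spreading dyadic jobs over later rounds is a standard device for dynamic data structures (Overmars and van Leeuwen, 1981).

On the side of lower bounds, Hazan and Koren (2016) study the running time of online learning in an oracle model. Rohatgi (2019) derives from Hitting Set the hardness of finding approximately optimal geometric matchings. The last step of our reduction, which checks the few unresolved vectors exhaustively, appears in his paper. Lemma 8 uses the principle, familiar from parallel repetition (Raz, 1998), that conditioning on an event of moderate probability barely changes a typical independent copy.

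Three questions remain. First, Theorem 4 covers all $\lambda\ge1.372$ by published bounds on $\omega$, and all $\lambda>5/4$ if $\omega\le9/4$. For smaller budgets, we do not determine the regret at intermediate horizons. Second, Theorem 3 limits the work done in the early rounds, so it does not settle the case where time may be borrowed from later rounds. Third, our lower bound reads the edges of the learner's prediction. We do not know whether predictors given in other forms, such as general circuits, can beat the term $n^3/\tau$.

## References

A. Abboud, V. Vassilevska Williams, and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. In *Proc. of SODA*, 2016.

J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *Proc. of SODA*, 2025.

A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.

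A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. In *Proc. of STOC*, 2021.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2005.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3), 1968.

A. Cohen and T. Hazan. Following the perturbed leader for online structured learning. In *Proc. of ICML*, 2015.

E. Hazan and T. Koren. The computational power of optimization in online learning. In *Proc. of STOC*, 2016.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

D. Karger, P. Klein, and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2), 1995.

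W. Koolen, M. Warmuth, and J. Kivinen. Hedging structured concepts. In *Proc. of COLT*, 2010.

F. Koriche. Online forest density estimation. In *Proc. of UAI*, 2016.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

M. Meila. An accelerated Chow and Liu algorithm: fitting tree distributions to high-dimensional sparse data. In *Proc. of ICML*, 1999.

M. Meila and T. Jaakkola. Tractable Bayesian learning of tree belief networks. *Statistics and Computing*, 16(1), 2006.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

M. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 12(4), 1981.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

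D. Rohatgi. Conditional hardness of Earth Mover Distance. arXiv:1909.11068, 2019.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.
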